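# MULTICHAIN MARKOV DECISION PROCESSES WITH SAMPLE PATH CONSTRAINTS AND ARBITRARY ACTION SETS: A METRIC DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

A finite-state Markov decision process is to be controlled so that its expected long-run average reward is as large as possible, while countably many long-run average costs stay below given levels with probability one. Ross and Varadarajan proved that ε-optimal stationary policies exist when there is one constraint and the action sets are finite. We treat arbitrary action sets, with no compactness, continuity, recurrence or strict feasibility assumption. If the constraints can be met, then a nonrandomized Markov policy meets them exactly and is ε-optimal. The same is true for all Borel constraints and bounded Borel payoffs that depend on the set of limit points of the running averages. For compact action sets we give a necessary and sufficient condition for approximation by stationary policies. The proofs rest on a decreasing sequence of metrics on the state space in which the sample path has finite length under every policy.

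## 1. Introduction

A controller observes a process $\{X_m\}$ on a finite state space, selects actions $\{A_m\}$, and seeks a policy $\mathbf u$ that maximizes

$$\phi^x(\mathbf u):=E^x_{\mathbf u}\Big[\liminf_{n\to\infty}\frac1n\sum_{m=1}^n r(X_m,A_m)\Big]\tag{1}$$

among the policies that satisfy the sample path constraints

$$P^x_{\mathbf u}\Big(\limsup_{n\to\infty}\frac1n\sum_{m=1}^n c_i(X_m,A_m)\le\alpha_i\Big)=1,\qquad i\in I.\tag{2}$$

The initial state is $x$, the reward $r$ and each cost $c_i$ are bounded, and $I$ is finite or countable. For a Markov decision process (MDP) with finite action sets and one constraint, Ross and Varadarajan [17], building on [16], showed that a feasible problem has an ε-optimal stationary policy.

We remove both restrictions. For arbitrary action sets, every feasible problem has an ε-optimal *pure Markov* policy, that is, one whose action is a function of the current state and epoch. This policy satisfies (2) exactly, and it can be chosen optimal whenever an optimal policy exists (Theorem 1). It changes its decision rule at most $\psi(n)\log n$ times in $n$ epochs, for any prescribed $\psi(n)\uparrow\infty$, whereas $O(\log n)$ changes do not suffice in general.

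Dependence on the epoch is unavoidable. Stationary policies can fail with three states, one strictly feasible constraint, and transition probabilities that are polynomials on a compact interval of actions. For compact action sets we characterize the laws of motion for which stationary policies approximate every continuous problem (Theorem 2). That result contains the existence theorem of [17].

For finite action sets, the theory of [17] has been extended to several constraints, together with expectation and probability requirements, in [5], [6], [7]. These papers rely on the decomposition into strongly communicating classes, also called maximal end components. With infinitely many actions that decomposition no longer gives the optimal value. The constrained results known to us for infinite action sets either impose a recurrence hypothesis, as in [1], or let the controller choose the initial distribution, as in [12], [19].

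Without constraints, nearly optimal Markov policies for average rewards and arbitrary action sets were obtained by Feinberg [10], Demko and Hill [8] and Bierth [3]. For compact action sets and continuous data, stationary policies then suffice; see [13]. Hill [11] proved that Markov policies suffice for payoffs invariant under shifts and permutations, but long-run averages are not invariant under arbitrary permutations of the epochs. Finiteness of the state space cannot be dropped from our theorem: Mayr and Munday [15, Theorem 13 and Appendix E] give a countable MDP in which one sample path constraint can be met, but not by a Markov policy.

Our approach is to measure how well two states communicate when about $4^k$ transitions are allowed. This gives a metric $d_k$ for each $k$. Under any policy the sample path has finite length, provided that its $n$th step is measured in $d_k$ with $k\approx\log_2 n$. Conversely, we show that the limiting behavior of a typical path can be reproduced by a pure Markov policy, with probability close to one. We then follow the plan of [17] and join these local policies by solving an unconstrained intermediate problem.

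Notation is fixed in §2. The metrics and the resulting decomposition are studied in §3, and the existence theorems are proved in §4. In §5 we discuss how the optimal value is determined and give examples showing that the results are sharp.

## 2. Preliminaries

The state space $\mathcal S$ has $N$ elements. The actions available at $x$ form a nonempty measurable subset $\mathcal A_x$ of some measurable space. The law of motion $p_{xay}$, the reward and the costs are measurable in $a$. Policies may randomize and may depend measurably on the whole past. We write $\mathcal F_n$ for the σ-algebra generated by $X_1,A_1,\dots,A_{n-1},X_n$.

A *rule* $g$ selects an action $g(x)\in\mathcal A_x$ at each state; we identify it with the policy that always uses it. A *pure Markov* policy is a sequence of rules $g_1,g_2,\dots$, and it *changes rule* at epoch $n$ if $g_n\ne g_{n-1}$. A *stationary* policy draws its action from a distribution determined by the current state.

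It is convenient to study a problem more general than (1)–(2). Let $h(x,a)$ be measurable, with values in a compact convex subset $\mathcal Z$ of a real Banach space. After rescaling the norm, we may assume that $\mathcal Z$ lies in the unit ball. Put

$$Z_n:=\frac1n\sum_{m=1}^n h(X_m,A_m),\qquad L:=\text{the set of limit points of }\{Z_n\}.$$

Let $\mathcal K$ be the space of nonempty compact subsets of $\mathcal Z$ with the Hausdorff metric. Since $\operatorname{dist}(w,L)=\liminf\|Z_n-w\|$ for every $w$, the set $L$ is a random element of $\mathcal K$. It is unchanged if finitely many epochs are deleted. Given a Borel set $\mathcal G\subseteq\mathcal K$ and a bounded Borel function $F$ on $\mathcal K$, the problem is to

$$\text{maximize }\ \phi^x(\mathbf u):=E^x_{\mathbf u}F(L)\quad\text{subject to}\quad P^x_{\mathbf u}(L\in\mathcal G)=1.\tag{3}$$

To recover (1)–(2), take $h=(r,c_1,c_2,\dots)$ in a suitably weighted $\ell^2$ space. Let $F(K)$ be the minimum of the reward coordinate on $K$, and let $\mathcal G$ consist of the sets on which the $i$th cost coordinate is at most $\alpha_i$ for every $i$.

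A policy is *feasible from* $x$ if it satisfies the constraint in (3). Let $W$ be the set of states from which some policy is feasible. For $x\in W$, let $\phi^*(x)$ be the supremum in (3). A policy is *ε-optimal from* $x$ if it is feasible from $x$ and $\phi^x(\mathbf u)\ge\phi^*(x)-\epsilon$. It is *optimal* if this holds with $\epsilon=0$.

By the strong law for bounded martingale differences, under every policy we have almost surely

$$\frac1n\sum_{m=1}^n\big[p_{X_mA_my}-1(X_m=y)\big]\to0\qquad\text{for all }y\in\mathcal S.\tag{4}$$

## 3. A metric decomposition of MDPs

Let $\tau_y\in\{0,1,\dots,\infty\}$ be the number of transitions made before the first visit to $y$.

DEFINITION 1. For $k\ge1$ let $\beta_k:=1-4^{-k}$, and define

$$V_k(x,y):=\sup_{\mathbf u}E^x_{\mathbf u}\beta_k^{\tau_y},\qquad D_k:=1-V_k,\qquad d_k(x,y):=D_k(x,y)+D_k(y,x).$$

The usual contraction argument for discounted problems gives $V_k(y,y)=1$ and

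$$V_k(x,y)=\beta_k\sup_{a\in\mathcal A_x}\sum_z p_{xaz}V_k(z,y),\qquad x\ne y.\tag{5}$$

It also gives a rule $g_{k,y}$ that attains $V_k(\cdot,y)$ to within $2^{-k}$ from every initial state.

Aiming first at $y$ and then at $z$ shows that $V_k(x,z)\ge V_k(x,y)V_k(y,z)$. Hence $D_k$ satisfies the triangle inequality, and $d_k$ is a metric. We write $\operatorname{diam}_k$ for the corresponding diameter. As $k$ increases, $d_k$ decreases to a pseudometric $d_\infty$. The equivalence classes of the relation $d_\infty(x,y)=0$ will simply be called *classes*.

Let $J_k:=\{n:2^{k-1}\le n<2^k\}$.

PROPOSITION 1. *For every policy and every initial state,*

$$E\sum_{k\ge1}\sum_{n\in J_k}d_k(X_n,X_{n+1})\le7N^3.\tag{6}$$

*In particular, the process almost surely remains in a single class from some epoch on.*

PROOF. Fix $y$. For $n\in J_k$ put $f_n:=V_k(\cdot,y)$ and $\lambda_n:=4^{-k}$, so that $\sum_n\lambda_n\le1$. By (5), and trivially when $X_n=y$,

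$$E[f_n(X_{n+1})\mid\mathcal F_n]\le f_n(X_n)+\lambda_n.\tag{7}$$

The functions $f_n$ are nondecreasing in $n$ and take values in $[0,1]$. Therefore the numbers $e_n:=\max_x[f_{n+1}(x)-f_n(x)]$ have sum at most $N$. Put $\Delta_n:=f_n(X_{n+1})-f_n(X_n)$.

Fix a second state $z$, and let

$$Y_n:=\min\{f_n(X_n),f_n(z)\},\qquad Y_n':=\min\{f_n(X_{n+1}),f_n(z)\}.$$

By (7) and concavity, $E[Y_n-Y'_n+\lambda_n\mid\mathcal F_n]\ge0$. On $\{X_n=z\}$ the difference $Y_n-Y'_n$ equals the negative part $\Delta_n^-$. Also $Y_{n+1}\le Y'_n+e_n$. Consequently

$$E[1(X_n=z)\Delta_n^-]\le E[Y_n-Y_n']+\lambda_n\le E[Y_n-Y_{n+1}]+e_n+\lambda_n.$$

Summing over $n$ and $z$ gives $E\sum_n\Delta_n^-\le N(N+2)$. Every partial sum of $\sum_n\Delta_n$ is at most 1, because $\Delta_n\le f_{n+1}(X_{n+1})-f_n(X_n)$. Hence

$$E\sum_n|\Delta_n|\le1+2N(N+2)\le7N^2.$$

Finally, $d_k(x,x')\le\sum_y|V_k(x',y)-V_k(x,y)|$, as the terms $y=x$ and $y=x'$ show. Summing over $y$ proves (6). Each transition between different classes contributes at least the smallest positive value of $d_\infty$, which proves the last assertion. □

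The truncation in this proof is a discrete form of the Tanaka argument for local times. Finiteness of the flow between suitable sets of states is also the theme of Sonin's decomposition-separation theorem for nonhomogeneous chains [18]. We shall need the full strength of (6), which also limits the motion *inside* a class.

The next lemma shows that $d_k$ bounds the risk of a journey within a class.

LEMMA 1. *There is a constant $B$, depending only on the law of motion, with the following property. If $x$ and $y$ belong to a class $\mathcal C$, then under $g_{k,y}$ the process started at $x$ reaches $y$ within $4^k$ transitions, without leaving $\mathcal C$, with probability at least $1-B(d_k(x,y)+2^{-k})$.*

PROOF. Put $\theta:=E[1-\beta_k^{\tau_y}]$, so that $\theta\le D_k(x,y)+2^{-k}$. Since $\beta_k^{4^k}<1/2$, we have $P(\tau_y>4^k)\le2\theta$.

Fix $z\notin\mathcal C$ and let $q:=P(\tau_z<\tau_y)$. The Markov property at $\tau_z$ gives $qD_k(z,y)\le\theta$. Hence

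$$qD_k(z,x)\le\theta+D_k(y,x).$$

Next consider following $g_{k,y}$ until $y$ or $z$ is reached, and aiming at $z$ afterwards. This shows that $V_k(x,z)\ge E[\beta_k^{\tau_y}\xi]\ge E\xi-\theta$, where $\xi=1$ on $\{\tau_z<\tau_y\}$ and $\xi=V_k(y,z)$ otherwise. Thus $D_k(x,z)\le(1-q)D_k(y,z)+\theta$, and the triangle inequality gives

$$qD_k(x,z)\le\theta+D_k(y,x).$$

Adding the two displayed bounds yields $q\le2(d_k(x,y)+2^{-k})/d_\infty(x,z)$. Summing over $z\notin\mathcal C$ completes the proof. □

We now describe the averages that a set of states can sustain. Let $\Gamma$ be the closure of the set of triples $(x,p_{xa\cdot},h(x,a))$. It is compact, and we write its points as $(x,q,\eta)$.

DEFINITION 2. A probability measure $\mu$ on $\Gamma$ is *balanced* if $\int[q(y)-1(x=y)]\,d\mu=0$ for every $y$. Its *mean* is $\int\eta\,d\mu$. For $U\subseteq\mathcal S$, let $\mathcal P(U)$ be the set of means of balanced measures concentrated on $\{x\in U\}$.

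A *chain in* $U$ is a nonempty set $R\subseteq U$, together with a point $(x,q_x,\eta_x)\in\Gamma$ for each $x\in R$, such that $(q_x(y))_{x,y\in R}$ is an irreducible stochastic matrix. Its *mean* is $\bar h(R):=\sum_x\pi(x)\eta_x$, where $\pi$ is the stationary distribution.

Since $\mathcal Z$ is compact, weak convergence of measures on $\Gamma$ implies norm convergence of their means. So $\mathcal P(U)$ is compact and convex, though possibly empty. The following is a version of the familiar description of state-action frequencies.

LEMMA 2. *$\mathcal P(U)$ is the closed convex hull of the means of the chains in $U$. If $\mathcal Z$ is finite-dimensional, it is their convex hull.*

PROOF. A chain defines a balanced measure with the same mean, by giving mass $\pi(x)$ to $(x,q_x,\eta_x)$.

For the converse, suppose first that $\mathcal Z$ is finite-dimensional. By Carathéodory's theorem, each point of $\mathcal P(U)$ is the mean of a finitely supported balanced measure on $\{x\in U\}$. The balanced measures on that finite set form a polytope. Let $\nu$ be one of its extreme points, and choose one support point over each state of positive mass. By balance, these states form a closed set under the chosen transitions, so they contain a chain. The support of the measure $\nu'$ of this chain lies in that of $\nu$. Thus $(\nu-\theta\nu')/(1-\theta)$ belongs to the polytope for small $\theta>0$, and extremality gives $\nu=\nu'$.

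In general, apply this result to the composition of $h$ with each continuous linear functional, and use the separation theorem. □

DEFINITION 3. An *itinerary* in a class $\mathcal C$ is a sequence of sets $U_j\subseteq\mathcal C$, $j\ge1$, such that

$$U_j\cap U_{j+1}\ne\emptyset\ \text{ for all }j,\qquad\sum_j\operatorname{diam}_jU_j<\infty.$$

A set $K\in\mathcal K$ is *attainable in* $\mathcal C$ if, for some itinerary in $\mathcal C$, it is the set of limit points of a sequence $w_j\in\mathcal P(U_j)$ with $\|w_{j+1}-w_j\|\to0$.

PROPOSITION 2. *Under every policy and from every initial state, $L$ is almost surely attainable in the class in which the process eventually remains.*

PROOF. Fix a path for which (4) holds and the sum in (6) is finite. Let $\mathcal C$ be its final class. For $k>b\ge1$ put

$$U_{k,b}:=\{X_m:2^{k-b-1}\le m\le2^k\}.$$

Since the metrics decrease, $\operatorname{diam}_kU_{k,b}\le\sum_{i=k-b}^k\sum_{n\in J_i}d_i(X_n,X_{n+1})$. Hence, for each fixed $b$,

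$$\sum_{k>b}\operatorname{diam}_kU_{k,b}<\infty.\tag{8}$$

We claim also that

$$\limsup_{k\to\infty}\ \max_{n\in J_k}\operatorname{dist}(Z_n,\mathcal P(U_{k,b}))\le2^{1-b},\tag{9}$$

where the distance to the empty set is infinite. For $n\in J_k$, let $\mu_n$ be the empirical distribution of $(X_m,p_{X_mA_m\cdot},h(X_m,A_m))$ over $2^{k-b-1}<m\le n$. At most a fraction $2^{-b}$ of the first $n$ epochs has been omitted, so the mean of $\mu_n$ is within $2^{1-b}$ of $Z_n$. Every sequence of epochs tending to infinity has a subsequence along which $U_{k,b}$ is a fixed set $U$ and $\mu_n$ converges weakly. The limit is concentrated on $\{x\in U\}$ and is balanced by (4). This proves (9).

By (8) and (9), we can choose $k_1<k_2<\cdots$ with $k_b>b$ such that

$$b\sum_{k\ge k_b}\operatorname{diam}_kU_{k,b}\le2^{-b},$$

and such that, for $k\ge k_b$, we have $U_{k,b}\subseteq\mathcal C$ and the maximum in (9) is at most $2^{2-b}$.

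For $k_b\le k<k_{b+1}$, list the $b$ epochs $\lfloor2^{k-1}(1+i/b)\rfloor$, $0\le i<b$, which all lie in $J_k$. Number all the listed epochs in order as $n_j$, $j\ge k_1$. An epoch listed for $k$ then has index $j\ge k$. For this $j$, let $U_j:=U_{k,b}$, and let $w_j$ be a point of $\mathcal P(U_j)$ nearest to $Z_{n_j}$. For $j<k_1$, repeat the first pair.

Consecutive sets intersect, since those for $k$ and $k+1$ both contain $X_{2^k}$. The choice of $k_b$, together with $j\ge k$, therefore makes $\{U_j\}$ an itinerary. Moreover $\|w_j-Z_{n_j}\|\to0$ and $n_{j+1}/n_j\to1$. Since $\|Z_{n'}-Z_n\|\le2(n'-n)/n'$ for $n\le n'$, it follows that $\|w_{j+1}-w_j\|\to0$ and that $\{w_j\}$ has limit set $L$. □

## 4. Optimization with sample path constraints

The construction has three steps. We first realize each attainable set by rules defined on its class. We then solve a stopping problem that selects the classes in which to settle. Finally we combine the two. Throughout, $\psi$ is a given positive, nondecreasing and unbounded function on the positive integers.

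### 4.1. The restricted problems

The following is the converse of Proposition 2. Policies built from longer and longer stationary phases are familiar for finite action sets; see [5]. Here each change of phase may risk leaving the class for good, and these risks must have a finite sum.

PROPOSITION 3. *Let $K$ be attainable in $\mathcal C$ and let $\epsilon>0$. There are rules $g_1,g_2,\dots$ on $\mathcal C$, with at most $\psi(n)\log n$ changes in the first $n$ epochs, such that every policy that applies $g_n$ whenever $X_n\in\mathcal C$ satisfies, for all $n$,*

$$P(X_m\in\mathcal C\text{ for all }m\ge n,\text{ and }L=K\mid\mathcal F_n)\ge1-\epsilon\quad\text{on }\{X_n\in\mathcal C\}.$$

PROOF. Take $U_j$ and $w_j$ as in Definition 3. The numbers

$$\delta_j:=\operatorname{diam}_{j-1}U_{j-1}+\operatorname{diam}_jU_j+2^{-j},\qquad j\ge2,$$

have a finite sum.

*The parameters.* For each $b\ge1$ there are a finite family $\mathcal R_b$ of chains and an integer $M_b$ with the following property. For every $U\subseteq\mathcal C$ and $w\in\mathcal P(U)$, some list of $M_b$ chains in $U$, drawn from $\mathcal R_b$ with repetitions allowed, has average mean within $1/b$ of $w$. To see this, take a finite $1/(2b)$-net of each $\mathcal P(U)$. By Lemma 2, its points can be approximated by rational convex combinations of means of chains, with a common denominator.

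In a finite irreducible Markov chain, the number of visits to $x$ in $\ell$ steps differs from $\ell\pi(x)$ by $O(\sqrt\ell)$ in $L^2$. Hence there is a constant $\kappa_b$ such that the Markov chain $\{Y_i\}$ of any $R\in\mathcal R_b$ satisfies, from every initial state,

$$E\Big\|\sum_{i=1}^{\ell}\big(\eta_{Y_i}-\bar h(R)\big)\Big\|^2\le\kappa_b\ell\qquad\text{for all }\ell.$$

Choose $2\le j_1<j_2<\cdots$ so that

$$2^{j_b}\ge b^2\max(M_b,\kappa_b),\qquad\psi(8^{j_b})\ge bM_b,\qquad bM_b\sum_{j\ge j_b}\delta_j\le2^{-b}.\tag{10}$$

Put $b(j):=b$ for $j_b\le j<j_{b+1}$. Then $b(j)\to\infty$ and $\sum_jb(j)M_{b(j)}\delta_j<\infty$.

*The rules.* Stage $j\ge j_1$ consists of the epochs $8^j\le n<8^{j+1}$. Writing $b=b(j)$, divide it into $bM_b$ consecutive phases of length $s$ or $s+1$, where

$$s:=\lfloor7\cdot8^j/(bM_b)\rfloor\ge7b4^j.$$

Take a list of $M_b$ chains in $U_j$ approximating $w_j$, and assign them to the phases by running through the list $b$ times. Each passage through the list is called a *round*.

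In a phase with chain $R$, fix $y\in R$ and use the following rule. On $\mathcal C\setminus R$, use $g_{j,y}$. At $x\in R$, use an action $a$ with

$$\sum_z|p_{xaz}-q_x(z)|\le16^{-j},\qquad\|h(x,a)-\eta_x\|\le1/b.$$

Call the phase *successful* if the process stays in $\mathcal C$ during it, its last transition leads to a state of $R$, and the average of $h$ over it is within $3/b$ of $\bar h(R)$.

*The risk in one phase.* Suppose that the phase has length $\ell$ and starts at $x\in\mathcal C$. By Lemma 1, the process reaches $R$ within $4^j$ transitions without leaving $\mathcal C$, except with probability at most $B(d_j(x,y)+2^{-j})$. From then on it can be coupled with the Markov chain of $R$. The two agree through the last transition of the phase, except with probability at most $7\cdot8^j16^{-j}=7\cdot2^{-j}$.

By Chebyshev's inequality and (10), the sum of $\eta_{Y_i}-\bar h(R)$ over this part of the phase has norm at most $\ell/b$, except with probability at most $\kappa_bb^2/\ell\le2^{-j}$. Outside these three exceptional events, the sum of $h-\bar h(R)$ over the phase has norm at most $2\cdot4^j+2\ell/b\le3\ell/b$. So the phase fails with probability at most

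$$(B+8)(d_j(x,y)+2^{-j}).\tag{11}$$

The same argument shows that (11) bounds the probability of leaving $\mathcal C$ when the rule is used from $x$ for any number of epochs up to $7\cdot8^j$. If the preceding phase was successful, then $x\in U_{j-1}\cup U_j$, and (11) is at most $(B+8)\delta_j$.

*The total risk.* Since $\operatorname{diam}_j\mathcal C\to0$, there is $j_*\ge j_1$ such that

$$(B+8)\Big[2\big(\operatorname{diam}_{j_*}\mathcal C+2^{-j_*}\big)+\sum_{j\ge j_*}b(j)M_{b(j)}\delta_j\Big]\le\epsilon.$$

Replace all epochs before stage $j_*$ by one initial phase, which uses the first rule of stage $j_*$. This completes the definition of $\{g_n\}$. By (10), the number of changes up to an epoch $n$ of stage $j$ is at most $j\psi(8^j)\le\psi(n)\log n$.

Start at any epoch in any state of $\mathcal C$. The first term in the last display covers the risk of leaving $\mathcal C$ during the current phase and the risk that the next phase fails. The series covers the risk of a first failure after that. Thus, with probability at least $1-\epsilon$, the process never leaves $\mathcal C$ and all later phases are successful.

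*The limit set.* Suppose that all phases from stage $i_0$ on are successful. Over a round of length $\ell$ in stage $j\ge i_0$, the sum of $h-w_j$ has norm at most

$$3\ell/b+\ell/b+2M_b\le5\ell/b,$$

where the term $2M_b$ accounts for the unequal phase lengths. An incomplete round has at most $14\cdot8^j/b$ epochs. Hence the sum of $h-w_j$ over any initial segment of stage $j$ has norm at most $63\cdot8^j/b(j)$. For $n$ in stage $j$, it follows that

$$\|Z_n-w_j\|\le2\cdot8^{i_0-j}+\sum_{i=i_0}^j8^{i-j}\Big(\frac{63}{b(i)}+7\|w_i-w_j\|\Big).$$

The expression in parentheses is bounded, and it tends to zero as $j\to\infty$ with $j-i$ fixed. The right side therefore tends to zero, and $L=K$. □

The value of settling in $\mathcal C$ is accordingly defined as

$$t_{\mathcal C}:=\sup\{F(K):K\in\mathcal G,\ K\text{ attainable in }\mathcal C\},$$

with $\sup\emptyset=-\infty$. For problem (1)–(2) it can be expressed through finitely many convex programs. Let $\rho(U)$ be the largest reward coordinate among the points of $\mathcal P(U)$ whose $i$th cost coordinate is at most $\alpha_i$ for all $i$. Put $\rho(U)=-\infty$ if there is no such point.

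LEMMA 3. *For problem* (1)–(2),

$$t_{\mathcal C}=\max\Big\{\liminf_{j\to\infty}\rho(U_j):\{U_j\}\text{ is an itinerary in }\mathcal C\Big\}.\tag{12}$$

PROOF. The maximum exists because $\rho$ takes finitely many values. Suppose that $K\in\mathcal G$ is attainable along $\{U_j\}$. If $U$ occurs infinitely often in the itinerary, then the compact set $\mathcal P(U)$ meets $K$. Hence $\rho(U)\ge F(K)$, which gives one inequality.

Conversely, suppose that $\rho(U_j)\ge\rho_0>-\infty$ for $j\ge j_0$, and let $w_j$ attain $\rho(U_j)$. Choose positive integers $b_j\to\infty$ so slowly that

$$\sum_jb_j(\operatorname{diam}_jU_j+\operatorname{diam}_{j+1}U_{j+1})<\infty.$$

For each $j\ge j_0$, list the points $w_j+(i/b_j)(w_{j+1}-w_j)$, $0\le i<b_j$, each with the set $U_j\cup U_{j+1}$. Number the entries from $j_0+1$ on, and fill the earlier positions with the first entry. The result satisfies Definition 3. All its points meet the cost bounds and have reward at least $\rho_0$. Thus $t_{\mathcal C}\ge\rho_0$. □

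### 4.2. The intermediate problem

Suppose that the controller may stop at any state $x$ and collect $t(x)\in[0,2]$. Call a function $v\ge0$ on $\mathcal S$ *excessive* if $\sum_yp_{xay}v(y)\le v(x)$ for all $x$ and $a$. Part (ii) of the next lemma is a form of the classical adequacy of stationary strategies in finite gambling problems with stopping [9]. We include its short proof.

LEMMA 4. (i) *Every excessive function is constant on each class.*

(ii) *There is a least excessive function $v\ge t$. Suppose that $v\ge1$ and $0<\epsilon<1/2$. Put $H:=\{x:t(x)\ge v(x)-\epsilon\}$, and let $\sigma$ be the first epoch at which the process is in $H$. Then there is a rule $g$ under which, from every $x$, $\sigma$ is almost surely finite and $E^x_g\,t(X_\sigma)\ge v(x)-3\epsilon$.*

PROOF. (i) Optional stopping gives $v(x)\ge V_k(x,y)v(y)$. For $x$ and $y$ in one class, let $k\to\infty$ and then exchange their roles.

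(ii) For $0<\beta<1$, let $v_\beta$ be the unique solution of

$$v_\beta(x)=\max\Big\{t(x),\ \beta\sup_a\sum_yp_{xay}v_\beta(y)\Big\}.$$

These functions increase with $\beta$ and lie below every excessive majorant of $t$, including the constant 2. Their limit $v$ as $\beta\uparrow1$ is excessive, so it is the least excessive majorant.

Fix $\beta$ with $v_\beta\ge v-\epsilon$. Outside $H$ we have $v_\beta>t$, so there we can choose $g(x)$ with

$$\beta\sum_yp_{xg(x)y}v_\beta(y)\ge v_\beta(x)-(1-\beta)\epsilon.$$

Iterating up to $\sigma$ gives

$$E^x_g[v(X_\sigma);\sigma<\infty]\ge v_\beta(x)-\epsilon\ge v(x)-2\epsilon>0.$$

Thus $H$ is accessible under $g$ from every state, and is therefore reached almost surely. Since $t\ge v-\epsilon$ on $H$, the result follows. □

### 4.3. Existence results

Suppose that $W\ne\emptyset$. If a policy is feasible, then its continuation after almost every finite history is feasible from the current state. Hence the process almost surely stays in $W$, and uses only actions with $\sum_{y\in W}p_{xay}=1$. Deleting all other states and actions gives the *reduced MDP*. Up to null sets, it has the same feasible policies as the original one.

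In the following construction we work in the reduced MDP, so that $W=\mathcal S$. Metrics, classes and the numbers $t_{\mathcal C}$ refer to that MDP. By a positive affine change we also arrange that $1\le F\le2$. Let $0<\epsilon<1/2$.

1. Put $t(x):=\max(t_{\mathcal C},0)$ for $x\in\mathcal C$, and take $v$, $H$ and $g$ from Lemma 4. We check below that $v\ge1$. The set $H$ is then a union of classes with $t_{\mathcal C}>0$.

2. For each class $\mathcal C\subseteq H$, choose $K_{\mathcal C}\in\mathcal G$, attainable in $\mathcal C$, with $F(K_{\mathcal C})\ge t_{\mathcal C}-\epsilon$. Take the rules of Proposition 3 for $K_{\mathcal C}$, with $\psi/N$ in place of $\psi$.

3. Let $\mathbf g^*$ be the pure Markov policy that applies these rules on the classes in $H$ and applies $g$ elsewhere.

THEOREM 1. *Consider problem* (3), *and in particular problem* (1)–(2), *with arbitrary action sets. Suppose that $W\neq\emptyset$.*

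(i) *For every $\epsilon>0$ there is a pure Markov policy that is feasible and ε-optimal from every state of $W$. With the normalization above, $\phi^*=v$.*

(ii) *There is a pure Markov policy that is optimal from every state from which an optimal policy exists.*

*In both parts, the policy can be chosen to change rule at most $\psi(n)\log n$ times in the first $n$ epochs.*

PROOF. (i) Let $\mathbf u$ be feasible from $x$. By Propositions 1 and 2, almost surely

$$F(L)\le\lim_nt(X_n)\le\lim_nv(X_n).\tag{13}$$

Since $v(X_n)$ is a bounded supermartingale, $\phi^x(\mathbf u)\le v(x)$. Hence $1\le\phi^*\le v\le2$, and the construction of $\mathbf g^*$ is legitimate.

Under $\mathbf g^*$, after any history, the process almost surely reaches a class $\mathcal C\subseteq H$. From that epoch, Proposition 3 gives $L=K_{\mathcal C}$ with conditional probability at least $1-\epsilon$. Therefore

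$$P^x_{\mathbf g^*}(L\in\mathcal G\mid\mathcal F_n)\ge1-\epsilon\qquad\text{for all }n.$$

By Lévy's zero-one law, the left side converges almost surely to $1(L\in\mathcal G)$. So $\mathbf g^*$ is feasible. Conditioning on the first visit to $H$ and using Lemma 4, we obtain

$$\phi^x(\mathbf g^*)\ge(1-\epsilon)\big(E^x_g\,t(X_\sigma)-\epsilon\big)\ge(1-\epsilon)(v(x)-4\epsilon)\ge v(x)-6\epsilon.$$

As $\epsilon$ is arbitrary, this proves (i). The bound on changes of rule holds because there are at most $N$ classes.

(ii) Call $a$ *conserving* at $x$ if $\sum_yp_{xay}v(y)=v(x)$. By (13) and $\phi^*=v$, a feasible policy is optimal if and only if, almost surely, it uses only conserving actions and $F(L)=\lim v(X_n)$. These properties pass to almost every continuation. Thus an optimal policy stays in the set $W'$ of states from which an optimal policy exists. We may assume that $W'\ne\emptyset$.

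Define a new problem on $W'$, using the conserving actions that keep the process in $W'$. Replace $h(x,a)$ by $(h(x,a),v(x))$, and replace $\mathcal G$ by the Borel family

$$\{K\times\{F(K)\}:K\in\mathcal G\}.$$

Under every policy of the new problem, $v(X_n)$ converges almost surely, and the new limit set is $L\times\{\lim v(X_n)\}$. Up to null sets, the feasible policies of the new problem are therefore exactly the optimal policies of the old one. Apply (i) to the new problem. □

Additional requirements on expectations or probabilities, such as those studied in [6] for finite action sets, need only one randomization at the start. We use a standard induction over supporting hyperplanes; compare [14], where the policies being mixed may depend on the past.

COROLLARY 1. *Let $F_1,\dots,F_m$ be bounded Borel functions on $\mathcal K$, and let $\mathbf u$ be feasible from $x$. Then the vector $(E^x_{\mathbf u}F_i(L))_{i\le m}$ is a convex combination of the corresponding vectors of at most $m+1$ pure Markov policies feasible from $x$.*

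PROOF. Let $\xi$ be the vector of $\mathbf u$, and let $Q$ be the convex hull of the vectors of the feasible pure Markov policies. Theorem 1(i), applied to all linear combinations of the $F_i$, shows that $\xi$ is in the closure of $Q$. We prove that $\xi\in Q$, for all problems at once, by induction on $\dim Q$.

If $\xi$ is in the relative interior of the closure, then $\xi\in Q$. This covers dimension zero. Otherwise, some linear functional that is not constant on $Q$ attains its supremum over the closure at $\xi$. Then $\mathbf u$ is optimal for the corresponding combination of the $F_i$. Pass to the new problem in the proof of Theorem 1(ii). There $\mathbf u$ is feasible, and $Q$ is replaced by a subset of smaller dimension, so the induction hypothesis applies. Carathéodory's theorem gives the bound $m+1$. □

We end this section by determining when stationary policies suffice. As in [17], a *strongly communicating class* is a set that is maximal among the recurrent classes of stationary policies. Distinct strongly communicating classes are disjoint, since two policies can be averaged on the overlap. Each such set $\mathcal E$ satisfies $\operatorname{diam}_k\mathcal E=O(4^{-k})$, because $1-\beta_k^\tau\le4^{-k}\tau$ and hitting times in a recurrent class have finite means. In particular, $\mathcal E$ lies in a single class.

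*Condition 1. Every itinerary has infinitely many terms that meet at most one strongly communicating class.*

This condition involves only the law of motion of the original MDP.

THEOREM 2. *Suppose that the action sets are compact metric spaces and that $p_{xay}$ is continuous in $a$. Consider problem* (1)–(2) *with a continuous reward and finitely many continuous costs.*

(i) *Under Condition 1, for every $\epsilon>0$ there is a stationary policy that, from every $x\in W$, earns at least $\phi^*(x)-\epsilon$ and satisfies* (2) *with $\alpha_i+\epsilon$ in place of $\alpha_i$. If there is only one constraint, the policy can be chosen to satisfy it exactly.*

(ii) *If Condition 1 fails, then for some reward, costs and constraint levels, the first assertion of* (i) *fails for every $\epsilon<1/2$.*

(iii) *Condition 1 holds whenever the action sets are finite.*

PROOF. (i) The reduced MDP again has compact action sets, and its distances are at least the original ones. A strongly communicating class that meets $W$ lies in $W$, because its states can reach one another almost surely. It remains strongly communicating after the reduction. Thus Condition 1 passes to the reduced MDP, in which we now work, with $1\le r\le2$ and $\epsilon<1/2$.

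Let $t_{\mathcal C}>0$, and choose $K\in\mathcal G$ attainable in $\mathcal C$ with $F(K)\ge t_{\mathcal C}-\epsilon$. Some set $U$ meeting at most one strongly communicating class occurs infinitely often in its itinerary, and $\mathcal P(U)$ meets $K$. By compactness and continuity, every point of $\Gamma$ comes from an action, so every chain is a recurrent class of a rule. Lemma 2 now expresses a point of $K$ as a convex combination of means of chains in one strongly communicating class $\mathcal E_{\mathcal C}\subseteq\mathcal C$. Let $\mu$ be the same combination of their stationary state-action distributions. It meets the cost bounds and has reward at least $t_{\mathcal C}-\epsilon$.

Let $\mathbf f_0$ be a stationary policy with recurrent class $\mathcal E_{\mathcal C}$, and let $\nu$ be its stationary state-action distribution there. For $0<\theta<1$, the conditional action distributions of $(1-\theta)\mu+\theta\nu$ define a stationary policy with the same recurrent class. Its long-run averages are almost surely the integrals with respect to this mixture. For small $\theta$, it earns at least $t_{\mathcal C}-2\epsilon$ and exceeds no cost bound by more than $\epsilon$.

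Suppose that there is one constraint, with level $\alpha$. If some chain in $\mathcal E_{\mathcal C}$ has mean cost below $\alpha$, first mix a small amount of its distribution into $\mu$. For sufficiently small $\theta$ the cost then stays below $\alpha$. Otherwise, all the chains that make up $\mu$ have mean cost exactly $\alpha$, and one of them has reward at least $t_{\mathcal C}-\epsilon$. Use its actions on its states, and use $\mathbf f_0$ on the rest of $\mathcal E_{\mathcal C}$. In both cases the constraint holds exactly, with reward at least $t_{\mathcal C}-2\epsilon$.

Let $\tilde t$ equal $t_{\mathcal C}$ on each $\mathcal E_{\mathcal C}$ and zero elsewhere. By Lemma 4(i), its least excessive majorant is still $v=\phi^*$. The set $H$ obtained from Lemma 4(ii) for $\tilde t$ is a union of sets $\mathcal E_{\mathcal C}$. Use the stationary policies just constructed on these sets, and the rule of that lemma elsewhere. The resulting stationary policy has the required costs and earns at least $\phi^*-5\epsilon$. As $\epsilon$ is arbitrary, (i) follows.

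(ii) Take an itinerary in a class $\mathcal C$ all but finitely many of whose terms meet at least two strongly communicating classes. Enlarge each term by the strongly communicating classes that it meets; the result is still an itinerary. Let $r$ be the indicator of $\mathcal C$. For each strongly communicating class in $\mathcal C$, let its indicator be a cost, with level $1/2$.

An equal mixture of stationary distributions on two of these sets shows that $\rho(U_j)=1$ for large $j$. By Lemma 3, some $K\in\mathcal G$ is attainable in $\mathcal C$, and necessarily $F(K)=1$. Use the rules of Proposition 3 on $\mathcal C$ and any rule elsewhere. By Lévy's law, $L=K$ almost surely on the event that $\mathcal C$ is visited infinitely often. On the complementary event all average costs are zero. These policies are thus feasible, and $\phi^*=1$ on $\mathcal C$.

On the other hand, absorption in a recurrent class meeting $\mathcal C$ makes one average cost equal to 1. A stationary policy that meets the constraints to within $\epsilon<1/2$ must avoid such absorption almost surely, so its reward is zero.

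(iii) Let $x\ne y$ lie in one class. Since there are finitely many rules, one of them equals $g_{k,y}$ for infinitely many $k$. It leads from $x$ to $y$ almost surely. Likewise some rule leads from $y$ to $x$ almost surely. Alternating the two visits both states infinitely often. By [17, Proposition 2], a finite MDP under any policy almost surely remains in one strongly communicating class from some epoch on. Hence $x$ and $y$ belong to the same one, and Condition 1 follows. □

## 5. Computational considerations and examples

With arbitrary action sets we do not claim a finite algorithm. The preceding results do, however, reduce the determination of the value of (1)–(2) to four steps.

1. Determine $W$ and pass to the reduced MDP.
2. Solve the convex programs defining $\rho(U)$.
3. Obtain the numbers $t_{\mathcal C}$ from (12).
4. Solve the stopping problem of §4.2.

For Step 1, $W$ is the largest set $W_0$ with the following two properties. Each state of $W_0$ has an action that keeps the process in $W_0$. In the MDP restricted to these states and actions, a class with $t_{\mathcal C}>-\infty$ is accessible from every state. Indeed, $W$ has these properties by Proposition 2. Conversely, on such a set $W_0$, a rule that follows shortest paths of positive probability reaches these classes almost surely. Combining it with Proposition 3, as in the proof of Theorem 1, gives a feasible policy.

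Step 3 often simplifies. If $\sum_k\operatorname{diam}_k\mathcal C<\infty$, then the constant sequence $\mathcal C$ is an itinerary, and $t_{\mathcal C}=\rho(\mathcal C)$. This holds for every class when the sets $\{p_{xa\cdot}:a\in\mathcal A_x\}$ are semialgebraic, by an argument in the spirit of [2]. The solution of (5) is then a semialgebraic function of the discount factor, by the Tarski–Seidenberg theorem. A semialgebraic function that tends to zero as $\lambda\downarrow0$ is $O(\lambda^\gamma)$ for some $\gamma>0$; see [4]. So the diameters decay geometrically. In this case Condition 1 says that no class contains two strongly communicating classes.

In general the rate of decay matters.

EXAMPLE 1. The states are $0,1,2$, and $0$ is absorbing. In states 1 and 2 the controller chooses $a\in[0,1/2]$. The process then moves to the other of these two states with probability $a$, moves to $0$ with probability $a\omega(a)$, and otherwise stays where it is. Here $\omega$ is continuous and nondecreasing, with $\omega(0)=0<\omega(a)\le1$ for $a>0$. The reward $r$ is the indicator of state 1. There is one cost, $c=2r-1$, with level $\alpha=0$.

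By (5), $D_k(1,2)=D_k(2,1)=\xi_k/(1+\xi_k)$, where

$$\xi_k=\inf_{0<a\le1/2}\Big[\omega(a)+\frac{4^{-k}}{\beta_ka}\Big].$$

Separating the cases $a\ge4^{-k}$ and $a<4^{-k}$ gives a lower bound, and taking $a=2^{-k}$ gives an upper bound:

$$\tfrac12\omega(4^{-k})\le D_k(1,2)\le\omega(2^{-k})+2^{1-k}.\tag{14}$$

The classes are $\{0\}$ and $\{1,2\}$, and the only chains are the three singletons. Thus $\rho(\{1,2\})=1/2$, $\rho(\{0\})=\rho(\{2\})=0$ and $\rho(\{1\})=-\infty$. Theorem 1, (12) and (14) give

$$\phi^*(1)=\begin{cases}1/2&\text{if }\displaystyle\int_0^{1/2}\omega(a)\,\frac{da}a<\infty,\\[2mm]0&\text{otherwise.}\end{cases}$$

Under a stationary policy, state 1 is either absorbing, with average cost 1, or transient, with average reward 0. For $\omega(a)=a$, feasible stationary policies therefore earn 0 although the value is $1/2$. They still earn 0 if $\alpha$ is raised to any level below 1.

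For this $\omega$ there is also no optimal policy from state 1. A feasible policy must leave that state, so it is absorbed at 0 with positive probability, while no path satisfying the constraint earns more than $1/2$.

The next example shows that constant itineraries do not suffice in (12).

EXAMPLE 2. Add to Example 1 a state 3, with the same reward and cost as state 1. Link it to state 2 in the same way, using a second function $\omega'$. In state 2 the controller chooses a link as well as $a$.

Choose the two functions so that both integrals in Example 1 diverge, while $\min(\omega(a),\omega'(a))=a$. To do so, proceed towards zero through consecutive intervals, exchanging the roles of the functions each time. On each interval one function equals $a$. The other stays constant until its integral has gained 1, and then descends linearly to rejoin the first.

The lower bound in (14) still applies to $D_k(1,2)$ and, with $\omega'$, to $D_k(3,2)$. Also $D_k(1,3)\ge D_k(1,2)$. Hence every constant itinerary in the class $\{1,2,3\}$ is a singleton, with $\rho\le0$. The upper bound in (14) applies to each link in both directions. So we obtain an itinerary by taking $U_k=\{1,2\}$ when $\omega(2^{-k})=2^{-k}$, and $U_k=\{2,3\}$ otherwise. It gives $\phi^*(1)=1/2$.

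Finally, a standard two-state MDP (compare [5], [7]) shows that the bound on changes of rule in Theorem 1 is sharp.

EXAMPLE 3. In each of two states the controller may stay, or move to the other state. For $i=1,2$, let $c_i=-1$ when the controller stays in state $i$, let $c_i=0$ otherwise, and let $\alpha_i=-1/2$. The constraints hold exactly when both ways of staying have limiting frequency $1/2$. Sojourns of lengths $1,1,2,2,3,3,\dots$ achieve this. No stationary policy does, so the tolerance in Theorem 2(i) is needed when there are two constraints.

Under a feasible pure Markov policy, for each $\delta>0$ and all large $n$, both ways of staying occur between epochs $n$ and $(1+\delta)n$. A fixed rule that stays in a state never leaves it, so each such interval contains a change of rule. As $\delta$ is arbitrary, the number of changes in the first $n$ epochs, divided by $\log n$, tends to infinity. Thus $\psi$ cannot be replaced by a constant.

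## References

[1] Beutler, F. J. and Ross, K. W. (1985). Optimal Policies for Controlled Markov Chains with a Constraint. *J. Math. Anal. Appl.* **112**, 236–252.

[2] Bewley, T. and Kohlberg, E. (1976). The Asymptotic Theory of Stochastic Games. *Math. Oper. Res.* **1**, 197–208.

[3] Bierth, K.-J. (1987). An Expected Average Reward Criterion. *Stochastic Process. Appl.* **26**, 123–140.

[4] Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer, Berlin.

[5] Brázdil, T., Brožek, V., Chatterjee, K., Forejt, V. and Kučera, A. (2014). Markov Decision Processes with Multiple Long-Run Average Objectives. *Log. Methods Comput. Sci.* **10**(1). arXiv:1104.3489.

[6] Chatterjee, K., Křetínská, Z. and Křetínský, J. (2017). Unifying Two Views on Multiple Mean-Payoff Objectives in Markov Decision Processes. *Log. Methods Comput. Sci.* **13**(2). arXiv:1502.00611.

[7] Clemente, L. and Raskin, J.-F. (2015). Multidimensional Beyond Worst-Case and Almost-Sure Problems for Mean-Payoff Objectives. *Proc. LICS 2015*. arXiv:1504.08211.

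[8] Demko, S. and Hill, T. P. (1984). On Maximizing the Average Time at a Goal. *Stochastic Process. Appl.* **17**, 349–357.

[9] Dubins, L. E. and Savage, L. J. (1965). *How to Gamble If You Must*. McGraw-Hill, New York.

[10] Feinberg, E. A. (1980). An ε-Optimal Control of a Finite Markov Chain with an Average Reward Criterion. *Theory Probab. Appl.* **25**, 70–81.

[11] Hill, T. P. (1979). On the Existence of Good Markov Strategies. *Trans. Amer. Math. Soc.* **247**, 157–176.

[12] Kurano, M. and Huang, Y. Constrained Markov Decision Processes: The Average Case. *RIMS Kôkyûroku* **864**, Kyoto University.

[13] Leizarowitz, A. (2003). An Algorithm to Identify and Compute Average Optimal Policies in Multichain Markov Decision Processes. *Math. Oper. Res.* **28**, 553–586.

[14] Main, J. C. A. and Randour, M. (2025). Mixing Any Cocktail with Limited Ingredients: On the Structure of Payoff Sets in Multi-Objective MDPs and Its Impact on Randomised Strategies. Preprint.

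[15] Mayr, R. and Munday, E. (2021). Strategy Complexity of Mean Payoff, Total Payoff and Point Payoff Objectives in Countable MDPs. *Proc. CONCUR 2021*. Full version, arXiv:2107.03287.

[16] Ross, K. W. and Varadarajan, R. (1989). Markov Decision Processes with Sample Path Constraints: The Communicating Case. *Oper. Res.* **37**, 780–790.

[17] Ross, K. W. and Varadarajan, R. (1991). Multichain Markov Decision Processes with a Sample Path Constraint: A Decomposition Approach. *Math. Oper. Res.* **16**, 195–207.

[18] Sonin, I. (1996). The Asymptotic Behaviour of a General Finite Nonhomogeneous Markov Chain (the Decomposition-Separation Theorem). *IMS Lecture Notes Monogr. Ser.* **30**, 337–346.

[19] Yu, H. (2019). On Linear Programming for Constrained and Unconstrained Average-Cost Markov Decision Processes with Countable Action Spaces and Strictly Unbounded Costs. arXiv:1905.12095.
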